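# Counting the paths of the linear programming flow on the Grassmann manifold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central paths of all strictly feasible linear programs with $n$ variables and $m$ equations, $1\le m<n$, are represented by the orbits of one differential equation on the Grassmann manifold. We ask how many of these orbits can be told apart while the duality gap shrinks by a factor $e^{T}$. For fixed $n$, $m$ and a fixed small resolution, the number has exact order $T^{m(n-m)}$. Thus the polynomial entropy of the flow equals the dimension of the manifold. We also determine the dependence on $n$ and $m$. At resolution $1/4$ in the row-sum norm, and for $T$ at least an absolute constant times $n^4$, the logarithm of the number lies between two absolute constant multiples of $m(n-m)\log\big(T\binom nm\big)$.

**Keywords:** Linear programming, Central path, Grassmann manifold, Polynomial entropy, Deformed product.

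**AMS subject classification:** 90C05, 90C51, 37B40.

## 1 Introduction

If the constraint matrix of a linear program (LP) is scaled by a point of the central path, the projection onto its row space becomes a point of the Grassmann manifold $G(n,m)$. Along the central path this point obeys a differential equation $M'=h(M)$ which does not involve the data [14, 17]. All programs of one size are therefore orbits of a single flow on a compact manifold of dimension $\bar n=m(n-m)$.

Zhao [17, 18] described the two ends of these orbits. Each orbit converges to an equilibrium in both time directions, the only eigenvalues at equilibria are $0$ and $\pm1$, and there are $\binom nm$ attraction regions, one for each basis. In [18] each path is matched with an equilibrium and an eigenvector. This description does not say how much variety there is between the two ends, and it suggests the following question.

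*How many paths can be distinguished by an observer who watches $M(t)$, with fixed accuracy, for a time $T$?*

Call this number $\mathcal N(T,\epsilon)$, where $\epsilon$ is the accuracy in the row-sum norm. Its logarithm measures the information carried by a piece of central path. Its exponent of growth in $T$ is the *polynomial entropy* of the flow, an invariant of topological conjugacy introduced by Marco [12] and related to the slow entropies of [11]. We prove three main results, valid for all $1\le m<n$.

(i) For $T\ge1$ and $0<\epsilon\le1$, we have $\mathcal N(T,\epsilon)\le 6\big(100\,n^6\binom nm T/\epsilon^2\big)^{\bar n}$.

(ii) The logarithm of a central path can follow, within a bounded error, a broken line whose $\bar n$ turning times are prescribed independently. Consequently, for fixed $n$, $m$ and $\epsilon\le1/4$, the number $\mathcal N(T,\epsilon)$ has exact order $T^{\bar n}$, and the polynomial entropy is $\bar n$.

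(iii) For $T$ at least an absolute constant times $n^4$, the quantity $\log\mathcal N(T,1/4)$ equals $\bar n\log\big(T\binom nm\big)$ up to absolute constant factors.

Result (iii) shows that the factor $\binom nm$ in (i) is not an artifact of the proof. For $n=2m$ and polynomial $T$, the turning times in (ii) account for only $O(n^2\log n)$ bits. The true amount is of order $n^3$, although an orbit has only $n^2/4$ real parameters.

The closest earlier work concerns the complexity of a single path. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed central paths with exponentially many turns, and [3] extended this to all self-concordant barriers. Allamigeon, Dadush, Loho, Natura and Végh [2] showed that $O\big(\binom nm n^{1.5}\log n\big)$ iterations suffice to follow any central path. Degree and curvature are studied in [7, 8]. To our knowledge, the number of different paths and the polynomial entropy of this flow have not been considered before.

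Several of our tools are borrowed. Steering a central path by a recursion of minima and maxima is an idea of [1], and Lemma 3.2 is a form of the max central path estimate of [2]. The upper bound uses Warren's counting method [16] and a multihomogeneous Bézout estimate, which was applied to central paths in [7]. The polytope in Section 6 is a deformed product in the sense of Amenta and Ziegler [4]; see also [9, 10]. Storing many digits in one coefficient is known as bit extraction in the theory of neural networks [5, 6].

Section 2 fixes the setting, and Section 3 proves three lemmas on paths. Results (i), (ii) and (iii) are proved in Sections 4, 5 and 6.

We write $d=n-m$, $\lfloor x\rceil=\mathrm{diag}(x)$, $x\circ s$ for the componentwise product, and $\mathbf 1$ for a vector of ones. For a matrix, $\|\cdot\|$ is the largest sum of absolute values in a row. Logarithms are natural.

## 2 Preliminaries

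An *instance* of dimension $(n,m)$ is a program
$$\min\{c^Tx : Ax=b,\ x\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank and both the program and its dual are strictly feasible. Its *central path* $(x(t),s(t))$, $t\in\mathbb R$, is the unique solution of
$$Ax=b,\qquad s-c\in\mathrm{range}(A^T),\qquad x\circ s=e^{-t}\mathbf 1,\qquad x,s>0. \tag{2.1}$$
Multiplying $c$ by $e^{-t_0}$ replaces $x(t)$ by $x(t-t_0)$.

Let $G(n,m)$ be the set of orthogonal projection matrices of order $n$ and rank $m$. Put
$$\Upsilon(A)=A^T(AA^T)^{-1}A,\qquad h(M)=M\lfloor M\mathbf 1\rceil(I-M)+(I-M)\lfloor M\mathbf 1\rceil M .$$
By [17, Theorem 2.9], for every instance the curve $M(t)=\Upsilon(A\lfloor x(t)\rceil)$ solves $M'=h(M)$. Every solution arises in this way, since the instance $(A,A\mathbf 1,\mathbf 1)$ has $x(0)=\mathbf 1$. We denote the flow by $\phi_t$.

**Definition 2.1** *Two points $M,\tilde M\in G(n,m)$ are $(T,\epsilon)$-separated if $\|\phi_t(M)-\phi_t(\tilde M)\|>\epsilon$ for some $t\in[0,T]$. The largest size of a set of pairwise $(T,\epsilon)$-separated points is $\mathcal N(T,\epsilon)$. The polynomial entropy of the flow is*
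$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\frac{\log\mathcal N(T,\epsilon)}{\log T}.$$

We shall also use programs given by $n_0$ inequalities in $d_0$ unknowns. Suppose that all the inequalities can hold strictly and that the feasible sublevel sets of the objective are bounded. Taking the slacks as variables then gives an instance of dimension $(n_0,n_0-d_0)$, because boundedness of these sets is equivalent to strict dual feasibility.

An instance can be *padded* without changing the central path of its variables. A new variable fixed at $1$ by a new equation raises $m$ by one. A new variable with cost $1$ and a zero column raises $d$ by one.

## 3 Three lemmas on paths

**Lemma 3.1** *We have $\|h(M)\|\le n$ on $G(n,m)$. The number $\mathcal N(T,\epsilon)$ is the same for $G(n,m)$ and $G(n,n-m)$.*

**Proof.** The spectral norm of $h(M)$ equals that of $M\lfloor M\mathbf 1\rceil(I-M)$, so it is at most $\|M\mathbf 1\|_\infty\le\sqrt n$. The row-sum norm is at most $\sqrt n$ times the spectral norm. Finally $h(I-M)=-h(M)$, so the isometry $M\mapsto I-M$ conjugates the two flows. □

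For an instance with optimal value $v^*$, define
$$\hat x_\nu(\mu)=\max\{x_\nu : Ax=b,\ x\ge0,\ c^Tx\le v^*+\mu\}.$$
The next lemma is a variant of [2, Lemma 1.2].

**Lemma 3.2** *If $\mu=e^{-t}$, then $\hat x_\nu(\mu)/(n+1)\le x_\nu(t)\le n\,\hat x_\nu(\mu)$.*

**Proof.** Every feasible $x$ satisfies
$$s(t)^Tx=n\mu+c^Tx-c^Tx(t).$$
If $c^Tx\le v^*+\mu$, the right side is at most $(n+1)\mu$. Hence $x_\nu\le(n+1)x_\nu(t)$.

Taking instead an optimal solution $x^*$ gives $c^Tx(t)\le v^*+n\mu$. The feasible point $(1-\frac1n)x^*+\frac1n x(t)$ therefore has value at most $v^*+\mu$, and its $\nu$th coordinate is at least $x_\nu(t)/n$. □

**Definition 3.3** *Let $\mathcal I$ be a closed interval of length $\ell>0$. The variable $x_\nu$ **rests** on $\mathcal I$ if $\log x_\nu(t)$ stays within $\ell/8$ of a constant on $\mathcal I$. It **falls** on $\mathcal I$ if $t+\log x_\nu(t)$ does so.*

**Lemma 3.4** *Suppose that $x_\nu$ rests on $\mathcal I$ for one instance and falls on $\mathcal I$ for another of the same dimension. Then their paths satisfy $\|M(t)-\tilde M(t)\|\ge1/2$ for some $t\in\mathcal I$.*

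**Proof.** Differentiating (2.1) gives $(\log x)'+(\log s)'=-\mathbf 1$. The first term lies in the kernel of $A\lfloor x\rceil$ and the second in its row space. Thus
$$(\log x)'=M\mathbf 1-\mathbf 1,\qquad(\log s)'=-M\mathbf 1. \tag{3.1}$$
So the mean of $(M\mathbf 1)_\nu$ over $\mathcal I$ is at least $3/4$, and the mean of $(\tilde M\mathbf 1)_\nu$ is at most $1/4$. At some time the $\nu$th row of $M-\tilde M$ has sum at least $1/2$. □

## 4 An upper bound on the number of paths

We use two classical results.

*Warren's bound* [16, Theorem 2]. If $P$ is a nonzero real polynomial of degree at most $\delta$ in $k$ variables, with $\delta\ge1$, then $\{P\ne0\}\subset\mathbb R^k$ has at most $6(2\delta)^k$ connected components.

*The multihomogeneous Bézout bound* [13, 15]. Consider a square polynomial system whose unknowns form groups of sizes $k_1,\dots,k_r$, where equation $i$ has degree at most $\delta_{ij}$ in group $j$. The number of its isolated complex solutions is at most the coefficient of $\prod_j a_j^{k_j}$ in $\prod_i\sum_j\delta_{ij}a_j$.

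We work in the dense chart $Z\mapsto\Upsilon([I\ \ Z])$, $Z\in\mathbb R^{m\times d}$, of $G(n,m)$.

**Lemma 4.1** *Fix $t$, and let $F(Z)$ be one entry of $\phi_t(\Upsilon([I\ \ Z]))$. There is an irreducible real polynomial $Q(Z,f)$ of degree at most $2n^2\binom nm$ such that $Q(Z,F(Z))=0$ for all $Z$.*

**Proof.** Let $A=[I\ \ Z]$. The central path of $(A,A\mathbf 1,\mathbf 1)$ has the form
$$x=\mathbf 1+\begin{pmatrix}-Zu\\u\end{pmatrix},\qquad s=\mathbf 1+\begin{pmatrix}v\\Z^Tv\end{pmatrix},\qquad u\in\mathbb R^d,\ v\in\mathbb R^m.$$
The entries of $A\lfloor x\rceil$ have degree at most one in each of $Z$ and $u$. Hence $F=P_1/P_0$, where $P_0=\det(A\lfloor x\rceil^2A^T)$ and both $P_0$ and $P_1$ have degree at most $2m$ in each of $Z$ and $u$. Consider the system
$$x_\nu s_\nu=e^{-t}\quad(\nu=1,\dots,n),\qquad fP_0=P_1. \tag{4.1}$$
Each of its first $n$ equations has degree at most one in each of $Z$, $u$ and $v$.

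At a real solution with $x,s>0$, the Jacobian of (4.1) with respect to $(u,v,f)$ is nonsingular. Indeed $P_0>0$, and the relations $s\circ\delta x+x\circ\delta s=0$ and $\delta x^T\delta s=0$ force $\delta x=\delta s=0$.

The positive solutions therefore form an analytic graph over $\mathbb R^{m\times d}$, and the complex Zariski closure $V$ of this graph is irreducible. Let $V^\circ$ be the nonempty Zariski open subset of $V$ on which the Jacobian is nonsingular. Near a point of $V^\circ$, the solution set of (4.1) is a graph over $Z$. Since $V$ projects densely to the space of all $Z$, it has dimension $\bar n$ and coincides locally with that solution set.

The closure of the projection of $V$ to the coordinates $(Z,f)$ is then an irreducible hypersurface $\{Q=0\}$ defined over $\mathbb R$. A generic complex line meets it in $\deg Q$ points, each of which lifts to $V^\circ$. Restrict $(Z,f)$ to this line. By the local description above, the lifts are isolated solutions of (4.1), which now has groups of unknowns of sizes $1$, $d$ and $m$.

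Thus $\deg Q$ is at most the coefficient of $a_1a_2^da_3^m$ in
$$(a_1+a_2+a_3)^n\big((2m+1)a_1+2ma_2\big).$$
This coefficient is $(2m+1+2md)\binom nm\le2n^2\binom nm$. □

**Theorem 4.2** *For $1\le m<n$, $T\ge1$ and $0<\epsilon\le1$,*
$$\mathcal N(T,\epsilon)\le6\left(100\,n^6\binom nm\frac{T}{\epsilon^2}\right)^{\bar n}.$$

**Proof.** Take as sample times the multiples of $\epsilon/(4n)$ in $[0,T]$, and as levels the multiples of $\epsilon/(2n)$ in $[-1,1]$. There are at most $5nT/\epsilon$ sample times and $5n/\epsilon$ levels.

For each sample time, each nonconstant entry $F$ and each level $\gamma$, take the polynomial $Q(\cdot,\gamma)$ from Lemma 4.1. It is not identically zero, since otherwise irreducibility would make $Q$ a scalar multiple of $f-\gamma$, and $F$ would be constant. The product $P$ of these polynomials has degree at most $50n^6\binom nmT/\epsilon^2$.

On a connected component of $\{P\ne0\}$, each nonconstant $F$ avoids all levels and takes values in $[-1,1]$. So it varies by at most $\epsilon/(2n)$. Two orbits starting in the same component are therefore within $\epsilon/2$ at every sample time. By Lemma 3.1 they are within $\epsilon$ throughout $[0,T]$.

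Separation is an open condition, so a separated set can be perturbed into the dense set $\{P\ne0\}$. It then has at most one point in each component, and Warren's bound finishes the proof. □

## 5 Paths with prescribed turning times

By Lemma 3.1 we may assume $m\ge d$. We construct a program in which each of the $md$ entries of the tableau causes one turn of the path.

List the pairs $(i,j)$, $1\le i\le m$, $1\le j\le d$, by writing down, for $k=d,d-1,\dots,1$ in turn,
$$(k,d),(k,d-1),\dots,(k,k+1),\quad(m,k),(m-1,k),\dots,(k,k). \tag{5.1}$$
If $i'\ge i$ and $j'\ge j$, then $(i',j')$ comes no later than $(i,j)$ in this list.

We use the reversed time $\tau=-t$. A *schedule* is any family of real numbers $\tau_{ij}$ that increases strictly along the list. It cuts the line into $\bar n+1$ intervals. Define continuous piecewise linear functions $Y_1,\dots,Y_d$ and $W_1,\dots,W_m$ by the following rules, where $[\cdot]$ is the indicator of a condition.

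- Up to the first time $\tau_{md}$, put $Y_j(\tau)=\tau$ and $W_i(\tau)=0$.
- On the interval that ends at $\tau_{i'j'}$, the slope of $Y_j$ is $[j\le j']$ and the slope of $W_i$ is $[i>i']$.
- After the last time $\tau_{11}$, all slopes are $1$.

The $\bar n+1$ slope vectors are pairwise different. Put
$$u_{ij}=W_i(\tau_{ij})-Y_j(\tau_{ij}).$$
Throughout this section the index $j$ is restricted to $1,\dots,d$.

**Lemma 5.1** *For all $i$, $j$ and $\tau$ we have $Y_j+u_{ij}\le W_i$. Moreover,*
$$W_i=\max\Big\{0,\ \max_{j\le i}(Y_j+u_{ij})\Big\},\qquad Y_j=\min\Big\{\tau,\ \min_{i<j}(W_i-u_{ij})\Big\}. \tag{5.2}$$

**Proof.** Put $\tau_{i0}=\tau_{0j}=+\infty$. On the interval ending at $\tau_{i'j'}$, the function $W_i-Y_j$ has slope $-1$ if $i'\ge i$ and $j'\ge j$. It has slope $+1$ if $i'<i$ and $j'<j$. Everywhere else its slope is $0$.

Intervals of the first kind lie before $\tau_{ij}$. Intervals of the second kind lie after both $\tau_{i,j-1}$ and $\tau_{i-1,j}$. Hence $W_i-Y_j\ge u_{ij}$, with equality on $[\tau_{ij},\tau_{i,j-1}]$ and on $[\tau_{ij},\tau_{i-1,j}]$. Clearly also $W_i\ge0$ and $Y_j\le\tau$. It remains to show that, at every time, one of the terms in each formula of (5.2) gives equality.

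Let $k=\min(i,d)$. No pair with first index below $i$ precedes $(i,k)$, so $W_i=0$ up to $\tau_{ik}$. The intervals $[\tau_{ij},\tau_{i,j-1}]$ with $j\le k$ cover all later times. This proves the first formula.

We have $Y_1=\tau$ everywhere. For $j\ge2$, no pair with second index below $j$ precedes $(j-1,j)$, so $Y_j=\tau$ up to $\tau_{j-1,j}$. The intervals $[\tau_{ij},\tau_{i-1,j}]$ with $i<j$ cover all later times. This proves the second formula. □

Consider the following instance of dimension $(n,m)$, with variables $x=(w,y)$:
$$\min\sum_jy_j\quad\text{s.t.}\quad w_i=1+\sum_{j\le i}e^{u_{ij}}y_j-\sum_{j>i}e^{u_{ij}}y_j\ \ (1\le i\le m),\qquad w,y\ge0. \tag{5.3}$$
Its optimal value is $0$.

**Theorem 5.2** *Let $m\ge d\ge1$ and $\Delta=(d+2)\log(2n)$. For every schedule, the central path of (5.3) satisfies*
$$|\log y_j(-\tau)-Y_j(\tau)|\le\Delta,\qquad|\log w_i(-\tau)-W_i(\tau)|\le\Delta$$
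*for all $i$, $j$ and $\tau\in\mathbb R$.*

**Proof.** Fix $\tau$. Write $k_i=\min(i,d)$ and $w_i^+=1+\sum_{j\le i}e^{u_{ij}}y_j$.

Let $(w,y)$ be feasible with $\sum_jy_j\le e^\tau$. We show by induction on $j$ that $y_j\le n^{j-1}e^{Y_j}$. Once this is known for all $j\le k_i$, Lemma 5.1 and $d+1\le n$ give
$$w_i\le w_i^+\le n^{k_i}e^{W_i}.$$
Now $y_j\le e^\tau$. For each $i<j$, the condition $w_i\ge0$ gives $e^{u_{ij}}y_j\le w_i^+\le n^{j-1}e^{W_i}$. The second formula in (5.2) completes the induction. Thus $\hat y_j(e^\tau)\le n^de^{Y_j}$ and $\hat w_i(e^\tau)\le n^de^{W_i}$.

For lower bounds take $y_j=(2n)^{-j}e^{Y_j}$. Then $\sum_jy_j\le e^\tau$. The first formula in (5.2) gives $w_i^+\ge(2n)^{-k_i}e^{W_i}$. The sum subtracted in (5.3) is at most $d(2n)^{-k_i-1}e^{W_i}$. So this point is feasible and satisfies $w_i\ge\frac12(2n)^{-d}e^{W_i}$.

The theorem follows from Lemma 3.2, since $2(n+1)\le(2n)^2$. □

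**Remark:** Fix one interval of the schedule. Let $B$ be the set of variables with slope $0$ there, and let $\mathbf 1_B\in\mathbb R^n$ be its indicator vector. From (3.1) and $M^2=M$,
$$\|M\mathbf 1-\mathbf 1_B\|_2^2=-\frac{d}{dt}\Big(\sum_{\nu\in B}\log x_\nu+\sum_{\nu\notin B}\log s_\nu\Big).$$
The integral of the left side over the interval is at most $2n\Delta$, however long the interval is. So on a long interval $M\mathbf 1$ is mostly near the value it takes on the equilibrium clusters with basis $B$ in [18].

**Corollary 5.3** *For $m\ge d$ we have $\mathcal N(T,1/4)\ge\binom{K}{\bar n}$, where $K=\lfloor T/(8\Delta)\rfloor$. Consequently, for all fixed $1\le m<n$ and $0<\epsilon\le1/4$, the ratio $\mathcal N(T,\epsilon)/T^{\bar n}$ stays between two positive constants for $T\ge1$. The polynomial entropy of the flow is $m(n-m)$.*

**Proof.** Put $\ell=8\Delta$. Each subset of size $\bar n$ of $\{-\ell,-2\ell,\dots,-K\ell\}$ defines a schedule. For two different subsets there is a $k\le K$ such that they have different numbers of elements in $(-\infty,-k\ell]$. Their slope vectors then differ for $t\in[(k-1)\ell,k\ell]$.

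By Theorem 5.2, some variable rests on this interval for one instance and falls for the other. Lemma 3.4 gives the lower bound. The remaining claims follow from Theorem 4.2 and Lemma 3.1. □

## 6 Prescribed patterns and the uniform estimate

To obtain the factor $\binom nm$, we need a bounded number of coefficients to control about $\log\binom nm$ bits of the path. We use a polytope with many vertices, each of which is identified by the values of two linear functions. Such polytopes are known from [4]. We give an explicit one because we need quantitative bounds.

**Lemma 6.1** *Let $\beta\ge4$ be even, let $R\ge1$, and put $D=(3\beta)^{R+1}$. There are a polytope $\Pi=\{\xi\in\mathbb R^{2R}:z_\nu(\xi)\ge0,\ 1\le\nu\le\beta R\}$ with $\beta^R$ vertices, and linear functions $\theta$ and $\psi$, all with rational coefficients, such that:*

*(i) At each vertex, $0\le\theta\le1$ and $\psi=\theta^2$. The values of $\theta$ at different vertices differ by at least $1/D$.*

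*(ii) At each vertex, each $z_\nu$ is zero or lies in $[1/D,1]$. Each $z_\nu$ is nonzero at half of the vertices or more.*

**Proof.** For $0\le\alpha\le1/3$ consider the points
$$P_k(\alpha)=\big(k+(-1)^k\alpha,\ \ k^2+2k(-1)^k\alpha\big),\qquad0\le k\le\beta-1,$$
in the $(a,\zeta)$-plane. Their abscissae increase, and the segment from $P_k$ to $P_{k+1}$ has slope $2k+1$. So they are the vertices of a convex $\beta$-gon. Substitution shows that its edge inequalities are
$$\begin{aligned}\zeta-(2k+1)a+k(k+1)+(-1)^k\alpha&\ge0\qquad(0\le k\le\beta-2),\\(\beta-1)(a-\alpha)-\zeta&\ge0.\end{aligned} \tag{6.1}$$
On this polygon $0\le a\le\beta-1$, and the left sides of (6.1) are at most $3\beta^2$.

Write $\xi=(a_1,\zeta_1,\dots,a_R,\zeta_R)$. Define $\Pi$ by imposing (6.1) on each pair $(a_r,\zeta_r)$, with $\alpha_R=0$ and $\alpha_r=a_{r+1}/(3\beta)$ for $r<R$. Let the $z_\nu$ be the left sides divided by $3\beta^2$. Since $P_k(\alpha)$ is affine in $\alpha$, downward induction on $r$ shows that $\Pi$ is the convex hull of the $\beta^R$ points given by
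$$(a_r,\zeta_r)=P_{k_r}(\alpha_r),\qquad k_1,\dots,k_R\in\{0,\dots,\beta-1\}.$$

At these points $a_r^2=\zeta_r+\alpha_r^2$. Hence $\psi=\theta^2$ there, if we put
$$\theta=a_1/\beta,\qquad\psi=\beta^{-2}\sum_{r=1}^R(3\beta)^{-2(r-1)}\zeta_r.$$
The number $a_r$ determines $k_r$, which is the nearest integer, and then $a_{r+1}$. So the $\beta^R$ points project to different points of a parabola, and all of them are vertices.

At a vertex, $a_1$ and the left sides of (6.1) are integer multiples of $(3\beta)^{-(R-1)}$. This gives both lower bounds $1/D$. Finally, each inequality of level $r$ is tight for exactly two of the $\beta$ values of $k_r$. □

**Theorem 6.2** *Let $\beta$, $R$, $D$ and $\Pi$ be as in Lemma 6.1. Let $p,q\ge1$ be integers such that*
$$m\ge6p+(\beta-2)R,\qquad d\ge2q+2R+1.$$
*Put $\ell=8\log\big(6n(n+1)D^2\big)$ and $T_0=16pq\ell$. There are disjoint intervals $\mathcal I_1,\dots,\mathcal I_{pq}\subset[0,T_0]$ of length $\ell$ with the following property. For every list $v_1,\dots,v_{pq}$ of vertices of $\Pi$, there is a rational instance of dimension $(n,m)$ such that, for all $k\le pq$ and $\nu\le\beta R$,*

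- *$x_\nu$ falls on $\mathcal I_k$ if $z_\nu(v_k)=0$;*
- *$x_\nu$ rests on $\mathcal I_k$ if $z_\nu(v_k)>0$.*

*In particular, $\mathcal N(T_0,1/4)\ge\beta^{Rpq}$.*

The proof stores the list as a table. The size of the objective selects one row and one column of the table, and the two numbers stored there force $\xi$ toward a multiple of the required vertex.

**Proof.** *The program.* Put $J=2q$ and $\Lambda=e^\ell$, which is an integer. Rename the given vertices $v_{ij}$, with $0\le i<p$ and $j$ odd, $1\le j<J$. For even $j\le J$, let $v_{ij}=\bar v$, the mean of all vertices of $\Pi$. By Lemma 6.1, $z_\nu(\bar v)\ge1/(2D)$ for all $\nu$.

The unknowns are $g\in\mathbb R$, $y\in\mathbb R^J$ and $\xi\in\mathbb R^{2R}$. Write
$$X=\sum_{k=1}^Jy_k,\qquad\lambda_i=\Lambda^{4Ji},\qquad F_i=\lambda_i+\frac g{\lambda_i},\qquad E_i=\lambda_i+\frac g{\Lambda^{2J}\lambda_i}.$$
Let $z_\nu(\xi,X)$ be $z_\nu$ with its constant term multiplied by $X$. We minimize $g$ subject to
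$$g\ge0,\qquad y\ge0,\qquad z_\nu(\xi,X)\ge0\quad(1\le\nu\le\beta R), \tag{6.2}$$
and, for $0\le i<p$,
$$\sum_k\Lambda^ky_k\le F_i,\qquad\sum_k\Lambda^{-k}y_k\le E_i, \tag{6.3}$$
$$\Big|\theta(\xi)-\sum_k\theta(v_{ik})y_k\Big|\le E_i,\qquad\Big|\psi(\xi)-\sum_k\psi(v_{ik})y_k\Big|\le E_i. \tag{6.4}$$

The last group in (6.2) says that $\xi\in X\Pi$. The optimal value is $0$, and the sublevel sets are bounded. All inequalities are strict for $g=1$, small $y>0$ and $\xi=X\bar v$.

There are $1+J+\beta R+6p$ inequalities in $1+J+2R$ unknowns. After padding we obtain an instance of dimension $(n,m)$. We number its variables so that $x_\nu=z_\nu(\xi,X)$ for $\nu\le\beta R$.

*The intervals.* Fix $i$ and an odd $j$, and let
$$\mu=\lambda_i^2\Lambda^\sigma,\qquad2j\le\sigma\le2j+1. \tag{6.5}$$
Put $\eta_k=\lambda_i\Lambda^{\min(k,\sigma-k)}$. Then
$$\eta_j=\lambda_i\Lambda^j\ \ge\ \eta_{j+1}=\lambda_i\Lambda^{\sigma-j-1}\ \ge\ \max\Big\{\lambda_i,\ \max_{k\ne j}\eta_k\Big\}. \tag{6.6}$$
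On the range (6.5), $\eta_j$ is constant and $\eta_{j+1}$ is proportional to $\mu$. We now estimate $\hat x_\nu(\mu)$.

*Lower bounds.* Take
$$g=\mu,\qquad y_k=\eta_k/J,\qquad\xi=\sum_ky_kv_{ik}.$$
This point satisfies (6.2). For the index $i$, the left sides of (6.3) are at most $\lambda_i\Lambda^\sigma\le F_i$ and $\lambda_i\le E_i$ respectively, and those of (6.4) vanish.

For any other index $i'$, the left sides of (6.4) are at most $X$. So all four left sides in (6.3) and (6.4) are at most $\lambda_i\Lambda^{2J}$. On the other hand,
$$F_{i'}\ge E_{i'}\ge\lambda_i\Lambda^{2J}.$$
The last inequality comes from the first term of $E_{i'}$ when $i'>i$, and from the second when $i'<i$. Hence the point is feasible.

At this point $x_\nu=\sum_ky_kz_\nu(v_{ik})$. Keeping only the term $k=j+1$, or only the term $k=j$, we get
$$\hat x_\nu(\mu)\ge\frac{\eta_{j+1}}{2JD}\ \text{ for all }\nu\le\beta R,\qquad\hat x_\nu(\mu)\ge\frac{\eta_j}{JD}\ \text{ if }z_\nu(v_{ij})>0. \tag{6.7}$$

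*Upper bounds.* Consider any feasible point with $g\le\mu$. Then $F_i\le2\lambda_i\Lambda^\sigma$ and $E_i\le2\lambda_i$, so (6.3) gives $y_k\le2\eta_k$. By (6.6),
$$x_\nu\le X\le2J\eta_j\qquad(\nu\le\beta R). \tag{6.8}$$

Now suppose that $z_\nu(v_{ij})=0$. Put $\theta_0=\theta(v_{ij})$ and
$$\Phi(\xi,X)=\psi(\xi)-2\theta_0\,\theta(\xi)+\theta_0^2X.$$
At a vertex $v$ we have $\Phi(v,1)=(\theta(v)-\theta_0)^2$. This is $0$ for $v=v_{ij}$, and it lies in $[D^{-2},1]$ for every other vertex. Therefore $z_\nu\le D^2\Phi$ at all vertices, and by linearity whenever $\xi\in X\Pi$. By (6.4) and (6.6),
$$\Phi(\xi,X)\le3E_i+\sum_ky_k\Phi(v_{ik},1)\le6\lambda_i+\sum_{k\ne j}y_k\le6J\eta_{j+1}.$$
Hence
$$\hat x_\nu(\mu)\le6JD^2\eta_{j+1}\qquad\text{if }z_\nu(v_{ij})=0. \tag{6.9}$$

*Conclusion.* Combine (6.7)–(6.9) with Lemma 3.2 and $J\le n$. For $e^{-t}=\mu$ in the range (6.5), the value $x_\nu(t)$ is within a factor $6n(n+1)D^2=e^{\ell/8}$ of $\eta_j$ if $z_\nu(v_{ij})>0$. It is within the same factor of $\eta_{j+1}$ if $z_\nu(v_{ij})=0$. So $x_\nu$ rests in the first case and falls in the second.

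The ranges (6.5) correspond to $pq$ disjoint time intervals of length $\ell$ in $[-T_0,0]$, which do not depend on the list. Multiplying the objective by the rational number $e^{-T_0}$ moves them into $[0,T_0]$.

Different vertices of a polytope have different sets of tight inequalities. By Lemma 3.4, the $\beta^{Rpq}$ lists therefore give pairwise $(T_0,1/4)$-separated points. □

**Theorem 6.3** *There are absolute constants $C_0,C_1,C_2>0$ such that, for all $1\le m<n$ and all $T\ge C_0n^4$,*
$$C_1\,m(n-m)\log\left(T\binom nm\right)\ \le\ \log\mathcal N(T,1/4)\ \le\ C_2\,m(n-m)\log\left(T\binom nm\right).$$

**Proof.** The upper bound follows from Theorem 4.2. For the lower bound, assume $m\ge d$ and $C_0\ge32$.

From $d+2\le2n$, $\log(2n)\le2\sqrt n$ and $\bar n\le n^2/4$ we get
$$8\Delta\bar n\le8n^{7/2}\le\tfrac12T^{7/8}.$$
So the number $K$ in Corollary 5.3 is at least $\bar nT^{1/8}$. Since $\binom K{\bar n}\ge(K/\bar n)^{\bar n}$,
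$$\log\mathcal N(T,1/4)\ge\tfrac18\,\bar n\log T. \tag{6.10}$$
If $d<12$, then $\binom nm\le n^{11}\le T^3$, and (6.10) suffices.

If $d\ge12$, apply Theorem 6.2 with
$$p=\lfloor m/12\rfloor,\qquad q=\lfloor d/8\rfloor,\qquad R=\lfloor d/4\rfloor,\qquad\beta=2+2\lfloor m/d\rfloor.$$
Its hypotheses hold, and $n/d\le\beta\le2n/d$. We have $\log D\le d\log(6n/d)\le6n$, so $\ell=O(n)$ and $T_0=O(n^3)$ with absolute constants. Thus $T_0\le T$ if $C_0$ is large enough.

Since $\log\binom nm\le d\log(en/d)\le2d\log\beta$, we obtain
$$\log\mathcal N(T,1/4)\ge pqR\log\beta\ge\frac{\bar n\,d\log\beta}{3072}\ge\frac{\bar n}{6144}\log\binom nm. \tag{6.11}$$
Averaging (6.10) and (6.11) proves the theorem. □

**Remark:** Let $n=2m\ge24$, so that $\beta=4$ above. The first inequality of level $r$ in (6.1) is tight exactly when $k_r\in\{0,1\}$, and the digits $k_r$ are independent. So one can choose $\lfloor m/4\rfloor$ variables and $\lfloor m/12\rfloor\lfloor m/8\rfloor$ intervals, within a time $O(n^3)$, and prescribe arbitrarily which variable falls and which rests on each interval. This is a number of free bits of order $n^3$. By Theorem 4.2, no larger order is possible, even when a time $2^n$ is allowed.

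## 7 Conclusions

The flow $M'=h(M)$ has simple limiting behaviour, but its transient behaviour is about as varied as its algebraic degree permits. Every one of the $m(n-m)$ dimensions of $G(n,m)$ can appear as an independent turning time, and this determines the polynomial entropy. Within polynomial time each dimension can also carry a number of bits of order $\log\binom nm$, the logarithm of the number of attraction regions. By Theorem 4.2 these two effects account for all of $\log\mathcal N(T,1/4)$, up to an absolute constant factor, once $T\ge C_0n^4$.

We have not determined the uniform order of $\log\mathcal N(T,1/4)$ for short times, for example for $T$ of order $n$. Nor have we tried to optimize the constants in Theorem 6.3.
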